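\documentclass[paper=a4,fontsize=11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\half}{\tfrac12}

\title{Logical coherence in Bayesian three-way hypothesis tests under optional stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textbf{Abstract:}
A three-way test may postpone its decision until more data arrive. For Bayes tests this is harmless, since their error guarantee holds at every stopping time. This paper determines what it costs a logically coherent test to keep that guarantee for every measurable hypothesis. The cost is the expected worst-case ratio between the posterior loss of the test and that of the Bayes test, under a symmetric error-wise constant loss. Let $I_n$, assumed finite, be the mutual information between the parameter and $n$ observations. Two matching results are proved. First, in models that learn steadily, which include regular parametric models and a Gaussian sequence model, the largest cost up to time $n$ is asymptotically at least an explicit constant times $\log I_n$. In the parametric case this is of order $\log\log n$. Second, an explicit randomized test meets this bound in every model, with a constant arbitrarily close to the optimal one.
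\end{abstract}

\section{Introduction}

Three-way decisions add to acceptance and rejection the option of waiting for more evidence \citep{Yao2010}. In hypothesis testing, this option goes back to the sequential tests of \citet{Wald1945}. Whoever uses it looks at the data repeatedly and stops when a decision is reached. Hence, a three-way test should remain reliable under optional stopping.

Formally, a parameter $\theta$ with prior $\pi$ takes values in a standard Borel space $\Theta$, and a hypothesis is a measurable set $H\subseteq\Theta$. One observes $X_1,X_2,\ldots$, and $\Pi_n$ is the posterior given $\F_n:=\sigma(X_1,\ldots,X_n)$. All probabilities refer to the joint law of the parameter and the data. A \emph{sequential simultaneous test}, or simply a test, assigns to each $n\geq0$ and each $H$ a decision $\varphi_{n,H}\in\{0,\half,1\}$. These values stand for accepting $H$, remaining undecided and rejecting $H$. Each decision is a measurable function of $(X_1,\ldots,X_n,U)$, where $U$ is independent of the parameter and the data. A non-randomized test ignores $U$.

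\begin{definition}[Symmetric error-wise constant loss]
\label{def:loss}
Fix $0<\alpha<\half$. The loss $L_H$ equals $0$ for a correct decision about $H$, $1$ for an incorrect one, and $\alpha$ for remaining undecided. Throughout, $\lambda:=-\log(1-\alpha)$.
\end{definition}

\begin{example}[Bayes test]
\label{ex:bayes}
The Bayes test accepts $H$ if $\Pi_n(H)>1-\alpha$, rejects it if $\Pi_n(H)<\alpha$, and is otherwise undecided \citep{Chow1970,Yao2010}. Its posterior expected loss is
\[
 b_n(H):=\min\{\Pi_n(H),\Pi_n(H^c),\alpha\}.
\]
Let $0<\beta<1$ and let $\tau$ be the first time at which $\Pi_n(H)\geq1-\beta$. Then
\begin{equation}
\label{eq:wald}
 \P(\theta\notin H,\tau<\infty)=\E[\Pi_\tau(H^c);\tau<\infty]
 \leq\frac{\beta}{1-\beta}\E[\Pi_\tau(H);\tau<\infty]\leq\frac{\beta}{1-\beta}\pi(H).
\end{equation}
\end{example}

Inequality \eqref{eq:wald} expresses the well-known immunity of Bayes tests to optional stopping \citep{Edwards1963,Hendriksen2021}. The next definition asks the same of an arbitrary test.

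\begin{definition}[Validity under optional stopping]
\label{def:valid}
Let $\Err_H$ be the event that $\theta\notin H$ and $H$ is accepted at some time. A test is \emph{valid} if $\P(\Err_H)\leq\frac{\alpha}{1-\alpha}\pi(H)$ for every $H$.
\end{definition}

For a test that eventually accepts each true hypothesis, validity says that a hypothesis which is accepted at some time is false with conditional probability at most $\alpha$. Errors are controlled for each hypothesis separately, and no familywise control is required.

The conclusions reached at a given time should also agree with each other. The following requirement is due to \citet{Esteves2016}, after earlier work such as \citet{Gabriel1969} and \citet{Izbicki2015}.

\begin{definition}[Logical coherence]
\label{def:coherence}
A test is \emph{logically coherent} if, for every $n$ and all values of the data and of $U$:
\begin{enumerate}
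\item $\Theta$ is accepted;
\item every hypothesis that contains an accepted hypothesis is accepted;
\item the intersection of two accepted hypotheses is accepted;
\item $H$ is accepted if and only if $H^c$ is rejected.
\end{enumerate}
\end{definition}

The Bayes test is generally not coherent, which is a form of the lottery paradox \citep{Kyburg1961}. \citet{Reimann2022} prove that, if $|\Theta|\geq3$, no error-wise constant loss makes it coherent for every probability. They recover coherence through a loss that depends on the posterior. If the loss is instead held fixed, the question becomes how close to Bayesian optimality a coherent test can get.

\begin{definition}[Regret factor]
\label{def:regret}
An $\F_n$-measurable variable $\rho_n\in[1,\infty]$ is a \emph{regret factor} of $\varphi$ at time $n$ if, for every $H$,
\[
 \E[L_H(\varphi_{n,H},\theta)\mid\F_n]\leq\rho_n\,b_n(H)
 \quad\text{almost surely on }\{\rho_n<\infty\}.
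\]
\end{definition}

The Bayes test is valid and has regret factor $1$. This paper finds the smallest regret factor of a test that is both valid and coherent. Let $I_n$ be the mutual information between $\theta$ and $(X_1,\ldots,X_n)$. In the steady models of Definition~\ref{def:steady}, which include regular parametric models,
\begin{equation}
\label{eq:main}
 \inf_{\varphi\text{ coherent and valid}}\ \limsup_{n\to\infty}\frac{\E\rho_n}{\log I_n}=\frac{\alpha}{-\log(1-\alpha)}.
\end{equation}
In the parametric case, $\log I_n\sim\log\log n$. Iterated logarithms are familiar as a frequentist cost of optional stopping \citep{Darling1967,Howard2021}. The one in \eqref{eq:main} is caused by coherence, since the Bayes test has the same error guarantee at no cost. The behavior of logically closed beliefs over time has also been studied by \citet{Lin2012} and \citet{Leitgeb2014}. They ask whether belief revision agrees with conditioning, and not what losses and error rates are attainable.

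Section~\ref{sec:review} reviews region-based tests and introduces steady models. Section~\ref{sec:lower} gives the lower bound in \eqref{eq:main}, together with two other negative results. Section~\ref{sec:upper} constructs the tests that give the upper bound. All proofs are in the Appendix.

\section{Region-based tests and information}
\label{sec:review}

Coherent tests are usually obtained from region estimators \citep{Esteves2016}.

\begin{definition}[Region-based test]
The test based on non-empty regions $R_n\subseteq\Theta$ accepts $H$ at time $n$ if $R_n\subseteq H$, rejects it if $R_n\subseteq H^c$, and is otherwise undecided.
\end{definition}

Every region-based test is coherent. The next two examples show that coherence can be combined either with validity or with a bounded regret factor.

\begin{example}[GFBST]
\label{ex:gfbst}
The Generalized Full Bayesian Significance Test \citep{Stern2017} is based on highest posterior density regions. If these have credibility $1-\alpha$, then it is valid, by \eqref{eq:wald}. However, for Bernoulli observations and a uniform prior, the regions are intervals of positive length. Hence, the test never accepts a nowhere dense hypothesis, although such a hypothesis can have prior probability $0.99$.
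\end{example}

\begin{example}[Unanimity of posterior draws]
\label{ex:draws}
Let $R_n$ consist of $m$ independent draws from $\Pi_n$. This is the posterior counterpart of the nearest neighbor rules of \citet{Cover1967} and \citet{Hellman1970}. If $p=\Pi_n(H^c)$, the posterior loss is at most $\min\{1,(2+\alpha m)p\}$, and likewise with $H$ in place of $H^c$. Hence, $\alpha^{-1}+\alpha m$ is a regret factor. At a single time, the probability of a false acceptance is $\E[\Pi_n(H)^m\Pi_n(H^c)]\leq\pi(H)/m$. Therefore, with $m=\lceil1/\alpha\rceil$, coherence, error control and a bounded regret factor are compatible when the sample size is fixed.
\end{example}

Under optional stopping, what matters is how much the posterior changes over time.

\begin{definition}[Information]
Let $f_n:=d\Pi_n/d\pi$, chosen jointly measurable in the parameter and the data. The information at time $n$ is $I_n:=\E\log f_n(\theta)$. \emph{Throughout the paper, it is assumed that $f_n$ exists and that $I_n<\infty$, for every $n$.}
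\end{definition}

A model is \emph{identified} if $\theta$ is almost surely a measurable function of $(X_1,X_2,\ldots)$. In this case, L\'evy's zero-one law gives $\Pi_n(H)\to\I_H(\theta)$ almost surely, for each $H$.

\begin{definition}[Steady model]
\label{def:steady}
A model is \emph{steady} if it is identified, its prior has no atoms, $I_n\to\infty$, and there exists $C$ such that $I_{n+1}-I_n\leq C$ for every $n$ and
\begin{equation}
\label{eq:overlap}
 \E\int\min(f_s,f_t)\,d\pi\leq\frac{C}{I_t-I_s}\qquad\text{whenever }I_s<I_t.
\end{equation}
\end{definition}

In a steady model, information arrives gradually, and two posteriors separated by much information have little overlap.

\begin{example}[Regular models]
\label{ex:regular}
Call a model \emph{regular} if $\Theta\subseteq\mathbb R^d$, the prior has a bounded density, and there exist estimators $\hat\theta_n$ and a constant $C$ such that
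\[
 \E\|\hat\theta_n-\theta\|^2\leq C/n\quad\text{and}\quad I_n\leq\tfrac d2\log n+C,\qquad n\geq1.
\]
This is the usual behavior of smooth parametric families \citep[see][]{Clarke1994}. Two instances are Bernoulli observations with a uniform prior and a normal mean with a normal prior.
\end{example}

\begin{example}[Gaussian sequence model]
\label{ex:sequence}
Let $b>0$ and let $\theta=(\theta_1,\theta_2,\ldots)$ have independent coordinates $\theta_i\sim N(0,i^{-1-2b})$. Each observation is $\theta$ plus a sequence of independent standard normal errors.
\end{example}

\begin{proposition}
\label{prop:steady}
Regular models are steady, with $\log I_n\sim\log\log n$. The Gaussian sequence model is steady, with $\log I_n\sim(\log n)/(1+2b)$.
\end{proposition}

\section{The conflict between Bayesian optimality and logical coherence under optional stopping}
\label{sec:lower}

Call a test \emph{consistent} if, for each $H$, it almost surely makes the correct decision about $H$ at all sufficiently large times. In an identified model, the Bayes test is consistent. A first obstacle is that coherent tests rarely are, whatever loss is used to derive them.

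\begin{theorem}
\label{thm:consistent}
In an identified model, a logically coherent and consistent test exists if and only if the prior is concentrated on a countable set.
\end{theorem}

For tests that are never undecided, the negative part of Theorem~\ref{thm:consistent} is essentially known. Such tests are sequences of Boolean homomorphisms into a measure algebra. On a $\sigma$-field, their almost sure convergence at each set implies uniform convergence in measure, as \citet{Borodulin2021} deduce from \citet{Dow2007}. Theorem~\ref{thm:consistent} shows that the third decision does not remove this obstacle. The next result, the main one of this section, measures the cost of validity.

\begin{theorem}
\label{thm:lower}
In a steady model, let $\varphi$ be a logically coherent and valid test with regret factors $\rho_n$. Then, for every $n_0$,
\[
 \liminf_{n\to\infty}\frac{\max_{n_0\leq t\leq n}\E\rho_t}{\log I_n}\geq\frac\alpha\lambda.
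\]
In particular, $\limsup_n\E\rho_n/\log I_n\geq\alpha/\lambda$.
\end{theorem}

The idea behind Theorem~\ref{thm:lower} is as follows. A coherent test with regret factor $\rho$ behaves like a test based on about $m=\rho/\alpha$ points that follow the posterior. By time $n$, these points must have been replaced about $I_n$ times. Each new region falls inside a finely scattered hypothesis of probability $1-\alpha$ with probability $(1-\alpha)^m$. Validity then forces $I_n(1-\alpha)^m\lesssim1$. A test could try to escape this argument by varying $m$ at random or over time. The proof rules this out by using hypotheses that are scattered at several scales.

Non-randomized coherent tests have no finite regret factor when the prior has no atoms.\footnote{This follows from \eqref{eq:cell}, in the Appendix, applied to cells that shrink to a point of the region.} One may therefore prefer to average the loss over the data. Call a constant $r_n\in[1,\infty]$ a \emph{risk factor} if either $r_n=\infty$ or
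\[
 \E L_H(\varphi_{n,H},\theta)\leq r_n\,\E b_n(H)\qquad\text{for every }H.
\]
For parametric models, the lower bound survives this averaging.

\begin{theorem}
\label{thm:risk}
In a regular model with bounded $\Theta$, let $\varphi$ be a logically coherent and valid test, randomized or not, with risk factors $r_n$. Then, for every $n_0$,
\[
 \liminf_{n\to\infty}\frac{\max_{n_0\leq t\leq n}r_t}{\log\log n}\geq\frac\alpha\lambda.
\]
\end{theorem}

The rates in Theorems~\ref{thm:lower} and~\ref{thm:risk} do not depend on the exact form of Definition~\ref{def:valid}. If one only requires $\P(\Err_H)\leq\alpha$ for every $H$, both theorems hold with $-2\log(1-2\alpha)$ in place of $\lambda$. Also, when $\Theta\subseteq[0,1)^d$, their proofs use only hypotheses that are finite unions of dyadic cubes. The next section shows that the bound in Theorem~\ref{thm:lower} cannot be improved.

\section{An asymptotically optimal logically coherent procedure}
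\label{sec:upper}

Drawing a new sample at each time in Example~\ref{ex:draws} creates $n$ opportunities for error. The procedure below keeps a sample for as long as possible and only removes points from it. The removal is rejection sampling \citep{Smith1992}, and the occasional renewal is in the spirit of particle methods \citep{Chopin2002}. The error probability is divided among the samples, as it is among epochs in \citet{Darling1967}.

For $s\leq n$, the part of the posterior that persists from time $s$ to time $n$ is the measure
\[
 \Lambda_{s,n}(H):=\int_H\min_{s\leq t\leq n}f_t\,d\pi.
\]

\begin{definition}[Thinning test]
\label{def:thinning}
Fix $0<\delta<\alpha/2$ and let $\gamma:=1-\alpha+2\delta$. Define
\begin{equation}
\label{eq:sizes}
 m_k:=m_0+\left\lceil\frac{(1+\delta)\log k}{\log(1/\gamma)}\right\rceil,
 \quad\text{where $m_0\geq1$ is an integer such that }\sum_{k\geq1}m_k\gamma^{m_k-1}\leq\delta.
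\end{equation}
Let $s_1:=0$. For $k=1,2,\ldots$, while $s_k<\infty$:
\begin{enumerate}
\item At time $s_k$, draw $m_k$ independent particles $Z\sim\Pi_{s_k}$, each with an independent mark $V\sim\mathrm{Uniform}(0,1)$. These form generation $k$.
\item A particle is alive at time $n\geq s_k$ if $Vf_{s_k}(Z)\leq f_t(Z)$ for all $s_k\leq t\leq n$.
\item Let $s_{k+1}$ be the first time $n$ at which no particle of generation $k$ is alive or $\Lambda_{s_k,n}(\Theta)<1-\delta$.
\end{enumerate}
For $s_k\leq n<s_{k+1}$, the \emph{thinning test} is based on the set of living particles of generation $k$.
\end{definition}

Within a generation the region only shrinks, so each generation gives a single opportunity for error. Also, each renewal consumes information, so the expected number of generations by time $n$ is $O(1+I_n)$.

\begin{theorem}
\label{thm:upper}
For every $\epsilon>0$ there exist $\delta$, $m_0$ and $C$, depending only on $\alpha$ and $\epsilon$, such that the following holds in every model with finite $I_n$.
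\begin{enumerate}
\item The thinning test is logically coherent and valid.
\item It has regret factors such that $\E\rho_n\leq(1+\epsilon)\frac\alpha\lambda\log(1+I_n)+C$ for every $n$.
\item If the model is identified and the prior has no atoms, then, for each $H$, the test almost surely makes the correct decision about $H$ at infinitely many times.
\end{enumerate}
\end{theorem}

Under the conditions of item 3, a user who waits until the thinning test decides about $H$ stops almost surely. Applying validity to $H$ and $H^c$, the decision is wrong with probability at most $\alpha/(1-\alpha)$. Thus, in contrast to Example~\ref{ex:gfbst}, each true hypothesis is eventually accepted. By Theorem~\ref{thm:consistent}, no coherent test can replace ``infinitely many times'' by ``all sufficiently large times''.

If $\Theta$ is finite, then $I_n\leq\log|\Theta|$, and $\E\rho_n$ is $O(\log\log|\Theta|)$ uniformly in time. For steady models, Theorems~\ref{thm:lower} and~\ref{thm:upper} match.

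\begin{corollary}
Equality \eqref{eq:main} holds in every steady model. In this sense, the optimal expected regret factor is $\frac\alpha\lambda\log\log n$ in regular models and $\frac{\alpha}{\lambda(1+2b)}\log n$ in the Gaussian sequence model.
\end{corollary}

\section{Final remarks}

One may ask of a sequential three-way test that it be logically coherent, that it be valid under optional stopping, and that its loss stay within a constant factor of the Bayes loss. Any two of these properties can be obtained together. In steady models, the three cannot, and the factor must grow as the logarithm of the information. The thinning test attains this growth with a nearly optimal constant and under a loss that does not depend on the posterior. Hence, the cost of coherence is unbounded, but it grows very slowly in parametric problems.

Some questions remain. The thinning test is randomized, and it is not shown here that the bound on risk factors in Theorem~\ref{thm:risk} is attained. Also, the lower bounds rely on finely scattered hypotheses, so a test designed for a smaller family may do better. It would be useful to know which features of such a family determine the cost of coherence.

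\begin{thebibliography}{99}
\small
\bibitem[Borodulin-Nadzieja and Sobota(2021)]{Borodulin2021}
P. Borodulin-Nadzieja and D. Sobota. On sequences of homomorphisms into measure algebras and the Efimov problem. arXiv:2101.00513, 2021.

\bibitem[Chopin(2002)]{Chopin2002}
N. Chopin. A sequential particle filter method for static models. \emph{Biometrika}, 89, 2002.

\bibitem[Chow(1970)]{Chow1970}
C. K. Chow. On optimum recognition error and reject tradeoff. \emph{IEEE Trans. Inform. Theory}, 16, 1970.

\bibitem[Clarke and Barron(1994)]{Clarke1994}
B. S. Clarke and A. R. Barron. Jeffreys' prior is asymptotically least favorable under entropy risk. \emph{J. Statist. Plann. Inference}, 41, 1994.

\bibitem[Cover and Hart(1967)]{Cover1967}
T. M. Cover and P. E. Hart. Nearest neighbor pattern classification. \emph{IEEE Trans. Inform. Theory}, 13, 1967.

\bibitem[Darling and Robbins(1967)]{Darling1967}
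D. A. Darling and H. Robbins. Iterated logarithm inequalities. \emph{Proc. Natl. Acad. Sci. USA}, 57, 1967.

\bibitem[Dow and Fremlin(2007)]{Dow2007}
A. Dow and D. Fremlin. Compact sets without converging sequences in the random real model. \emph{Acta Math. Univ. Comenianae}, 76, 2007.

\bibitem[Edwards et~al.(1963)]{Edwards1963}
W. Edwards, H. Lindman and L. J. Savage. Bayesian statistical inference for psychological research. \emph{Psychological Review}, 70, 1963.

\bibitem[Esteves et~al.(2016)]{Esteves2016}
L. G. Esteves, R. Izbicki, J. M. Stern and R. B. Stern. The logical consistency of simultaneous agnostic hypothesis tests. \emph{Entropy}, 18, 2016.

\bibitem[Gabriel(1969)]{Gabriel1969}
K. R. Gabriel. Simultaneous test procedures: some theory of multiple comparisons. \emph{Ann. Math. Statist.}, 40, 1969.

\bibitem[Hellman(1970)]{Hellman1970}
M. E. Hellman. The nearest neighbor classification rule with a reject option. \emph{IEEE Trans. Systems Science and Cybernetics}, 6, 1970.

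\bibitem[Hendriksen et~al.(2021)]{Hendriksen2021}
A. Hendriksen, R. de Heide and P. Gr\"unwald. Optional stopping with Bayes factors: a categorization and extension of folklore results, with an application to invariant situations. \emph{Bayesian Analysis}, 16, 2021.

\bibitem[Howard et~al.(2021)]{Howard2021}
S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Ann. Statist.}, 49, 2021.

\bibitem[Izbicki and Esteves(2015)]{Izbicki2015}
R. Izbicki and L. G. Esteves. Logical consistency in simultaneous statistical test procedures. \emph{Logic Journal of the IGPL}, 23, 2015.

\bibitem[Kyburg(1961)]{Kyburg1961}
H. E. Kyburg. \emph{Probability and the Logic of Rational Belief}. Wesleyan University Press, 1961.

\bibitem[Leitgeb(2014)]{Leitgeb2014}
H. Leitgeb. The stability theory of belief. \emph{Philosophical Review}, 123, 2014.

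\bibitem[Lin and Kelly(2012)]{Lin2012}
H. Lin and K. T. Kelly. Propositional reasoning that tracks probabilistic reasoning. \emph{J. Philosophical Logic}, 41, 2012.

\bibitem[Reimann et~al.(2022)]{Reimann2022}
B. F. Reimann, R. Izbicki, J. M. Stern, R. B. Stern and L. G. Esteves. Logical coherence in Bayesian simultaneous three-way hypothesis tests. arXiv:2204.01495, 2022.

\bibitem[Smith and Gelfand(1992)]{Smith1992}
A. F. M. Smith and A. E. Gelfand. Bayesian statistics without tears: a sampling-resampling perspective. \emph{The American Statistician}, 46, 1992.

\bibitem[Stern et~al.(2017)]{Stern2017}
J. M. Stern, R. Izbicki, L. G. Esteves and R. B. Stern. Logically-consistent hypothesis testing and the hexagon of oppositions. \emph{Logic Journal of the IGPL}, 25, 2017.

\bibitem[Wald(1945)]{Wald1945}
A. Wald. Sequential tests of statistical hypotheses. \emph{Ann. Math. Statist.}, 16, 1945.

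\bibitem[Yao(2010)]{Yao2010}
Y. Yao. Three-way decisions with probabilistic rough sets. \emph{Information Sciences}, 180, 2010.
\end{thebibliography}

\appendix
\section{Proofs}

Below, $C$ denotes a constant that may change from line to line.

\begin{proof}[Proof of Proposition~\ref{prop:steady}]
In both cases the model is identified and the prior has no atoms. Let $\iota_n:=\log f_n(\theta)$ and $\Delta:=I_t-I_s>0$. Then
\[
 \E\int\min(f_s,f_t)\,d\pi=\E\min\{1,e^{-(\iota_t-\iota_s)}\}\leq\P(\iota_t-\iota_s<\Delta/2)+e^{-\Delta/2}.
\]
By the Markov and Chebyshev inequalities, \eqref{eq:overlap} holds if either $\sup_n\E|\iota_n-I_n|<\infty$ or $\mathrm{Var}(\iota_t-\iota_s)\leq C\Delta$.

In a regular model, let $\xi_n:=\iota_n-\frac d2\log n$. Split according to whether $\|\hat\theta_n-\theta\|>r/\sqrt n$. Since a ball of radius $r/\sqrt n$ has prior probability at most $Cr^dn^{-d/2}$,
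\[
 \P(\xi_n\leq-u)\leq Cr^{-2}+Ce^{-u}r^d.
\]
Taking $r=e^{u/(2d)}$ shows that the negative part of $\xi_n$ has bounded mean. Since also $\E\xi_n\leq C$,
\begin{equation}
\label{eq:regular}
 \sup_{n\geq1}\E\left|\log f_n(\theta)-\tfrac d2\log n\right|<\infty.
\end{equation}
Hence, $I_n=\frac d2\log n+O(1)$ and $\E|\iota_n-I_n|$ is bounded, which proves the first claim.

In the sequence model, $I_n=\half\sum_i\log(1+ni^{-1-2b})$. This has bounded increments and is of order $n^{1/(1+2b)}$. Let $v_i\leq1$ be the ratio between the posterior variances of $\theta_i$ at times $t$ and $s$. Then $\iota_t-\iota_s$ is the sum of the independent terms $\half\log(1/v_i)+\half(\zeta_{i,s}^2-\zeta_{i,t}^2)$, where $\zeta_{i,s}$ and $\zeta_{i,t}$ are the standardized errors of the posterior means. These are standard normal, with correlation $\sqrt{v_i}$. Therefore,
$\mathrm{Var}(\iota_t-\iota_s)=\sum_i(1-v_i)\leq\sum_i\log(1/v_i)=2\Delta$.
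\end{proof}

For the negative results, identify $\Theta$ with a Borel subset of $\mathcal A^{\mathbb N}$, where $\mathcal A$ is a finite alphabet. A test extends to this space by $\varphi_{n,H}:=\varphi_{n,H\cap\Theta}$, and the extension has all the properties of the original test. Hence, assume that $\Theta=\mathcal A^{\mathbb N}$, which is compact.

\begin{definition}[Cells and regions]
A \emph{cell of level $\ell$} is a set obtained by fixing the first $\ell$ letters, and $Q_\ell$ is the one that contains $\theta$. For a coherent test, $R_n$ is the set of points that lie in no cell rejected at time $n$. Also, $D_n(\ell):=|R_n\setminus Q_\ell|$.
\end{definition}

If $\Theta\subseteq[0,1)^d$, use binary digits, so that the cells of level $\ell$ correspond to dyadic cubes of side $2^{-\ell}$. The next lemma is a version of the characterization in \citet{Esteves2016}.

\begin{lemma}
\label{lem:region}
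Let $\varphi$ be logically coherent and let $H$ be a finite union of cells. At time $n$, $H$ is rejected if and only if $R_n\cap H=\emptyset$, and accepted if and only if $R_n\subseteq H$. Also, $R_n$ is closed and non-empty.
\end{lemma}

\begin{proof}
By coherence, subsets and finite unions of rejected hypotheses are rejected. If $H$ is rejected, then so are its cells, and $R_n\cap H=\emptyset$. Conversely, if $R_n\cap H=\emptyset$, then rejected cells cover $H$. By compactness, finitely many suffice, so $H$ is rejected. The claim about acceptance follows by taking complements. Finally, cells are open and $\Theta$ is not rejected.
\end{proof}

The number of cells of level $\ell$ that meet $R_n$ increases to $|R_n|$ as $\ell\to\infty$. In this way, all the events about regions used below are determined by countably many decisions and by $\theta$. Note also that $R_n$ and $\theta$ are independent given $\F_n$.

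\begin{proof}[Proof of Theorem~\ref{thm:consistent}]
If the prior is concentrated on a countable set, then $\Pi_n(\{\theta\})\to1$ almost surely. Hence, the test based on a posterior mode is consistent.

Otherwise, the set $W$ of points that are not atoms of $\pi$ has $\pi(W)>0$. Assume that $\varphi$ is coherent and consistent, and let $Z_n$ be the lexicographically first point of $R_n$. Almost surely, each $Q_\ell$ is accepted at all large times, so $Z_n\to\theta$. Since $\Pi_n$ has no atoms in $W$, $\P(Z_n=\theta\in W)=0$. Therefore, almost surely on $\{\theta\in W\}$, the sequence $(Z_n)$ takes infinitely many values.

Fix $i\geq1$, let $u:=2^{-i-3}\pi(W)$, and take $M$ such that $(1-u)^M\leq2^{-i-3}$. Choose $\ell$ such that, with probability at most $2^{-i-3}$, $\theta\in W$ and $\{Z_n:n\geq i\}$ meets fewer than $M$ cells of level $\ell$. Form a set by including each cell of level $\ell$ independently with probability $u$. Its mean prior probability is $u$. The mean probability that $\theta\in W$ and the set misses $\{Z_n:n\geq i\}$ is at most $2^{-i-2}$. By Markov's inequality, some realization $O_i$ satisfies
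\[
 \pi(O_i)\leq2^{-i-1}\pi(W)\quad\text{and}\quad\P(\theta\in W,\ Z_n\notin O_i\text{ for all }n\geq i)\leq2^{-i}.
\]
Let $H:=(\bigcup_iO_i)^c$, so that $\pi(H\cap W)>0$. By the Borel--Cantelli lemma, almost surely on $\{\theta\in W\}$, $Z_n\in\bigcup_iO_i$ for infinitely many $n$. At each such time, a cell contained in $H^c$ is not rejected, so $H$ is not accepted. This contradicts consistency.
\end{proof}

The next lemma is the core of both lower bounds.

\begin{lemma}
\label{lem:core}
Let $\varphi$ be logically coherent and let $c>0$. Assume that, for every integer $w\geq1$, there exist $N>w$, times $t_1,\ldots,t_N$ and a random set $S\subseteq\{1,\ldots,N\}$ such that:
\begin{enumerate}
\item[(a)] $\E|R_{t_j}|\leq c\log N$ for every $j$;
\item[(b)] $\E|S|\geq(1-2^{-w})N$;
\item[(c)] the regions $R_{t_j}$, $j\in S$, are pairwise disjoint, do not contain $\theta$, and have $D_{t_j}(w)\leq(\log N)/w$.
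\end{enumerate}
If $\varphi$ is valid, then $1/c\leq\lambda$. If $\P(\Err_H)\leq\alpha$ for every $H$, then $1/c\leq-2\log(1-2\alpha)$.
\end{lemma}

\begin{proof}
\emph{Step 1: there are many small regions.}
The dependence of $N$, $t_j$ and $S$ on $w$ is left implicit. Let
\[
 A_w:=\frac{\sum_{j\leq N}|R_{t_j}|}{N\log N},\qquad A:=\liminf_{w\to\infty}A_w.
\]
By (a) and Fatou's lemma, $\E A\leq c$. By (b), $\sum_w(1-|S|/N)$ has finite mean, so $|S|/N\to1$ almost surely. We claim that, almost surely, for all $a>A$, $q\in(0,1)$ and $\ell\geq0$,
\begin{equation}
\label{eq:many}
 \sup_w\sum_{j\in S}e^{-|R_{t_j}|/a}\,q^{D_{t_j}(\ell)}=\infty.
\end{equation}
Indeed, take $A<a'<a''<a$. For infinitely many $w$, $A_w\leq a'$, and then at least $(1-a'/a'')N$ indices have $|R_{t_j}|\leq a''\log N$. If $w$ is large, at least half of them belong to $S$, and $D_{t_j}(\ell)\leq D_{t_j}(w)$. The sum in \eqref{eq:many} is then at least
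\[
 \half(1-a'/a'')\,N^{1-a''/a-\log(1/q)/w},
\]
which tends to infinity.

\emph{Step 2: a random hypothesis.}
Fix $0<a_1<\cdots<a_J$ and $0<\epsilon<1$. Let $q_i:=e^{-1/a_i}$ for $1\leq i\leq J$, and let $q_{J+1}:=1$ and $q_0:=\epsilon q_1$. Choose deterministic levels $0=\ell_0<\ell_1<\cdots<\ell_J$ as follows. Given $\ell_{i-1}$, let $G_i(\ell)$ be the event that either $A\geq a_i$, or there exists $w$ such that
\begin{equation}
\label{eq:family}
 \sum_{j\in S}q_i^{|R_{t_j}|}\,q_0^{D_{t_j}(\ell_{i-1})}\geq\log(1/\epsilon)
\end{equation}
and the points of $\{\theta\}\cup\bigcup_{j\in S}R_{t_j}$ lie in distinct cells of level $\ell$. The regions are almost surely finite, so \eqref{eq:many} gives $\P(G_i(\ell))\to1$ as $\ell\to\infty$. Take $\ell_i$ such that $\P(G_i(\ell_i))\geq1-\epsilon q_1/J$. Then $G:=\bigcap_iG_i(\ell_i)$ has probability at least $1-\epsilon q_1$.

Next, draw sets $B_0,\ldots,B_J$, independently of each other and of the parameter, the data and $U$. For $i\geq1$, $B_i$ includes each cell of level $\ell_i$ independently with probability $q_i/q_{i+1}$. The set $B_0$ includes each cell of level $\ell_J$ independently with probability $q_0$. Let
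\[
 H:=B_0\cup(B_1\cap\cdots\cap B_J).
\]
This is a finite union of cells. Each point belongs to $H$ with probability at most $q_0+q_1$. Hence, writing $\E_H$ for the average over $H$,
\begin{equation}
\label{eq:priorH}
 \E_H\pi(H)\leq(1+\epsilon)q_1.
\end{equation}

\emph{Step 3: the probability of a false acceptance.}
Fix an outcome of the parameter, the data and $U$ that lies in $G$ and has $A<a_J$. Let $i$ be the least index such that $A<a_i$, and take the regions provided by $G_i(\ell_i)$. Only $H$ is random now.

With probability $q_1/q_i$, $\theta$ belongs to each of $B_1,\ldots,B_{i-1}$, and then so does all of $Q_{\ell_{i-1}}$. Condition on any such values of these sets. The remaining sets use cells of level at least $\ell_i$. Hence, $\theta$ and the points of the regions belong to $H$ independently of each other. Each point does so with probability at least $q_0$, and with probability at least $q_i$ if it lies in $Q_{\ell_{i-1}}$. The regions are disjoint, so, by \eqref{eq:family}, at least one of them is contained in $H$ with probability at least $1-\epsilon$. In that case $H$ is accepted at some time, by Lemma~\ref{lem:region}. Independently, $\theta\notin H$ with probability $(1-q_0)(1-q_i)$. Altogether, $\Err_H$ occurs with probability at least
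\[
 (1-\epsilon)^2\,\frac{q_1}{q_i}(1-q_i)=(1-\epsilon)^2q_1\,v(a_i),\qquad\text{where }v(a):=e^{1/a}-1.
\]
Let $g(A):=v(a_i)$ for this $i$, and $g(A):=0$ if $A\geq a_J$. Since $g\leq1/q_1$ and $\P(G^c)\leq\epsilon q_1$, Fubini's theorem gives
\begin{equation}
\label{eq:errH}
 \E_H\P(\Err_H)\geq(1-\epsilon)^2q_1\,(\E g(A)-\epsilon).
\end{equation}

\emph{Step 4: conclusion.}
If $\varphi$ is valid, combine \eqref{eq:priorH} with \eqref{eq:errH} and let $\epsilon\to0$, to obtain $\E g(A)\leq\alpha/(1-\alpha)$. Take $a_i=i\eta$, with $\eta>0$. The function $v$ is decreasing and convex, and $g(A)\geq v(A+\eta)$ on $\{A<J\eta\}$. Letting $J\to\infty$ and using Jensen's inequality,
\[
 \frac{\alpha}{1-\alpha}\geq\E v(A+\eta)\geq v(c+\eta).
\]
Letting $\eta\to0$ gives $e^{1/c}\leq1/(1-\alpha)$, that is, $1/c\leq\lambda$.

If instead $\P(\Err_H)\leq\alpha$ for every $H$, take $J=1$ and $a_1=2c$. Since $\P(A<2c)\geq\half$, letting $\epsilon\to0$ in \eqref{eq:errH} gives $\alpha\geq\half(1-e^{-1/(2c)})$, which is the second claim.
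\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $K_t:=\rho_t/\alpha$. For every cell $B$, almost surely on $\{K_t<\infty\}$,
\begin{equation}
\label{eq:cell}
 \P(R_t\cap B\neq\emptyset\mid\F_t)\leq K_t\Pi_t(B).
\end{equation}
Indeed, if $\Pi_t(B)\geq\alpha$, the right side is at least $1$. Otherwise, $b_t(B)=\Pi_t(B)$, and both decisions other than rejection have posterior loss at least $\alpha$. Then \eqref{eq:cell} follows from Definition~\ref{def:regret} and Lemma~\ref{lem:region}.

Summing \eqref{eq:cell} over cells of increasing level gives $\E[|R_t\cap H|\mid\F_t]\leq K_t\Pi_t(H)$ for every finite union of cells $H$. Since $\theta$ and $R_t$ are independent given $\F_t$,
\begin{equation}
\label{eq:size}
 \E[|R_t|\mid\F_t]\leq K_t,\qquad\E[D_t(w)\mid\F_t]\leq K_t\,e_t(w),
\end{equation}
where $e_t(w):=\sum_B\Pi_t(B)\Pi_t(B^c)$ and the sum is over the cells of level $w$. As the model is identified, $\E e_t(w)\to0$ when $t\to\infty$. Also, $\Pi_t$ has no atoms, so $\theta\notin R_t$ almost surely on $\{K_t<\infty\}$.

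Next, let $s<t$. Since $U$ is independent of the data, $R_s$ has the same law given $\F_s$ and given $\F_t$. If $R_s$ and $R_t$ intersect, then both meet a common cell of each level. By \eqref{eq:cell}, this has conditional probability at most $\max(K_s,K_t)\sum_B\min\{\Pi_s(B),\Pi_t(B)\}$. The cells generate the $\sigma$-field, so letting the level grow gives
\begin{equation}
\label{eq:meet}
 \P(R_s\cap R_t\neq\emptyset\mid\F_t)\leq\max(K_s,K_t)\int\min(f_s,f_t)\,d\pi.
\end{equation}

Assume that the lower limit in the theorem is smaller than $\alpha c_0$, and let $c>c_0$. It suffices to check the conditions of Lemma~\ref{lem:core} for every such $c$. There are arbitrarily large $n$ such that, with $y:=I_n$,
\[
 \E K_t\leq c_0\log y\qquad\text{for all }n_0\leq t\leq n.
\]
Limits below are taken along these $n$. Let $h:=(\log y)^3$ and $N:=\lfloor y/h\rfloor$. For $j\leq N$, let $t_j$ be the first time at which $I_t\geq jh$. Then $t_N\leq n$, $t_1\to\infty$ and $\log N\sim\log y$. Hence, (a) follows from \eqref{eq:size} when $n$ is large. Since $I_t$ has bounded increments, also $I_{t_j}-I_{t_i}\geq(j-i)h/2$ for $i<j$.

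Fix $w$ and let $\bar K:=2^{w+1}c_0\log y$. Call $j$ \emph{moderate} if $K_{t_j}\leq\bar K$. By Markov's inequality, each $j$ fails to be moderate with probability at most $2^{-w-1}$. Let $S$ be the set of moderate $j$ such that $\theta\notin R_{t_j}$, $D_{t_j}(w)\leq(\log N)/w$, and $R_{t_j}$ is disjoint from $R_{t_i}$ for all moderate $i<j$. Then (c) holds. By \eqref{eq:size}, \eqref{eq:meet} and \eqref{eq:overlap}, the probability that $j$ is moderate and not in $S$ is at most
\[
 \frac{w\bar K}{\log N}\sup_{t\geq t_1}\E e_t(w)+\frac{C\bar K(1+\log N)}{h}.
\]
This bound does not depend on $j$ and tends to $0$. Hence, (b) holds when $n$ is large.

The last claim of the theorem follows because $I_n$ is non-decreasing and $n_0$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Rescale so that $\Theta\subseteq[0,1)^d$, and let $K_t:=r_t/\alpha$. For a cell $B$, the expected loss of $\varphi_{t,B}$ is at least $\alpha\P(\theta\notin B,R_t\cap B\neq\emptyset)$. Comparing the Bayes test with the test that always rejects and with the one that follows $\hat\theta_t$,
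\[
 \E b_t(B)\leq\min\{\pi(B),\P(\I_B(\hat\theta_t)\neq\I_B(\theta))\}.
\]
If $\hat\theta_t\notin Q_\ell$, then either $\|\hat\theta_t-\theta\|>u$ or $\theta$ is within $u$ of the boundary of its cube. Taking $u=(2^{-\ell}/t)^{1/3}$,
\[
 \P(\hat\theta_t\notin Q_\ell)\leq\frac{C}{tu^2}+Cu2^\ell\leq C(2^{-\ell}\sqrt t)^{-2/3}.
\]
Sum over the cells of level $\ell$. The expected number of them, other than $Q_\ell$, that meet $R_t$ is at most
\begin{equation}
\label{eq:cubes}
 K_t\min\{1,C(2^{-\ell}\sqrt t)^{-2/3}\}.
\end{equation}
Let $K_t<\infty$. Letting $\ell\to\infty$ gives $\E|R_t\setminus\{\theta\}|\leq K_t$. Thus, $R_t$ is finite and, since $\Pi_t$ has no atoms, $\theta\notin R_t$ almost surely. Therefore, $\E|R_t|\leq K_t$.

As before, assume that the lower limit is smaller than $\alpha c_0$ and let $c>c_0$. There are arbitrarily large $n$ such that $K_t\leq c_0h$ for all $n_0\leq t\leq n$, where now $h:=\lceil\log\log n\rceil$. Let $t_j:=4^{(2j+1)h}$ and let $N$ be the largest $j$ such that $t_j\leq n$. Then $\log N\sim h$, so condition (a) of Lemma~\ref{lem:core} holds when $n$ is large. Define
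\[
 S:=\{j\leq N:R_{t_j}\subseteq Q_{2jh}\setminus Q_{2(j+1)h}\}.
\]
Condition (c) holds as soon as $2h\geq w$. By \eqref{eq:cubes}, $\P(R_{t_j}\not\subseteq Q_{2jh})\leq Ch2^{-2h/3}$. Also, the cells of level $2(j+1)h$ that meet $R_{t_j}$ have total prior probability at most $C|R_{t_j}|2^{-2(j+1)hd}$. Hence, using \eqref{eq:regular},
\begin{align*}
 \P(R_{t_j}\cap Q_{2(j+1)h}\neq\emptyset)
 &\leq\P\big(f_{t_j}(\theta)>ht_j^{d/2}\big)+Cht_j^{d/2}\,2^{-2(j+1)hd}\,\E|R_{t_j}|\\
 &\leq\frac{C}{\log h}+Ch^22^{-hd}.
\end{align*}
Both bounds tend to $0$ uniformly in $j$, which gives (b). Lemma~\ref{lem:core} concludes the proof.
\end{proof}

The remaining proofs concern the thinning test. Write $U=(U_1,U_2,\ldots)$, where the $U_k$ are independent and generation $k$ is drawn using $U_k$. Each $s_k$ is a stopping time for $\sigma(U,X_1,\ldots,X_n)$, and it is determined by the data and $U_1,\ldots,U_{k-1}$. Given these variables and $\theta$, the particles of generation $k$ are independent. Each of them is alive at time $n$ and lies in $H$ with probability $\Lambda_{s_k,n}(H)\leq\Pi_n(H)$.

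Call a particle \emph{weak} if it is dead at some time $n$ such that $\Lambda_{s_k,n}(\Theta)\geq1-\delta$. Since dead particles remain dead, each particle is weak with conditional probability at most $\delta$. Finally, let $k(n)$ be the generation in use at time $n$.

\begin{lemma}
\label{lem:generations}
$\E k(n)\leq2+8I_n/\delta^2$.
\end{lemma}

\begin{proof}
Let $Z'\sim\pi$ be independent of the data and of $U$. Then $M_t:=f_t(Z')$ is a non-negative martingale for $\sigma(Z',U,X_1,\ldots,X_t)$, with $M_0=1$ and $\E M_n\log M_n=I_n$.

Let $s:=s_k\wedge n$ and $\tau:=s_{k+1}\wedge n$. Define $Y_t:=(M_s-M_t)_+/\sqrt{M_s}$ for $s\leq t\leq\tau$, with $Y_t:=0$ if $M_s=0$. By convexity, $(Y_{(s+i)\wedge\tau})_{i\geq0}$ is a non-negative submartingale. Since
\[
 1-\Lambda_{s,\tau}(\Theta)=\int\max_{s\leq t\leq\tau}(f_s-f_t)_+\,d\pi,
\]
the Cauchy--Schwarz inequality and Doob's $L^2$ inequality give
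\[
 \E(1-\Lambda_{s,\tau}(\Theta))^2\leq\E\max_{s\leq t\leq\tau}Y_t^2\leq4\E Y_\tau^2.
\]
For $a>0$ and $x\geq0$, $(a-x)_+^2/a\leq2(x\log(x/a)-x+a)$. By optional sampling, $\E M_\tau=\E M_s$ and $\E M_\tau\log M_s=\E M_s\log M_s$. Therefore,
\[
 \E(1-\Lambda_{s,\tau}(\Theta))^2\leq8(\E M_\tau\log M_\tau-\E M_s\log M_s).
\]
Summed over $k$, the right side telescopes to $8I_n$. Hence, the expected number of $k$ such that $s_{k+1}\leq n$ and $\Lambda_{s_k,s_{k+1}}(\Theta)<1-\delta$ is at most $8I_n/\delta^2$. In any other generation that ends, all particles are weak. The expected number of those generations is at most $\sum_k\delta^{m_k}$, which is at most $1$ by \eqref{eq:sizes}. Adding the generation in use proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{(1)} The regions are non-empty, so the test is coherent. Let $\beta:=\alpha-\delta$. If $H$ is accepted while generation $k$ is in use, then one of its particles lies in $H$, and each of the others lies in $H$ or is weak. When $\Pi_{s_k}(H)<1-\beta$, this has conditional probability at most
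\[
 m_k\Pi_{s_k}(H)(\Pi_{s_k}(H)+\delta)^{m_k-1}\leq m_k\gamma^{m_k-1}\Pi_{s_k}(H).
\]
Also, $\E[\Pi_{s_k}(H);s_k<\infty]=\P(\theta\in H,s_k<\infty)\leq\pi(H)$. The outcomes for which $\Pi_n(H)\geq1-\beta$ at some time are covered by \eqref{eq:wald}. Using \eqref{eq:sizes},
\[
 \P(\Err_H)\leq\left(\frac{\beta}{1-\beta}+\delta\right)\pi(H)\leq\frac{\alpha}{1-\alpha}\pi(H).
\]

\textbf{(2)} Fix $n$ and $H$. The losses for $H$ and $H^c$ coincide, so assume that $p:=\Pi_n(H^c)\leq\half$. Let
\[
 E_k:=\{s_k\leq n,\ \Lambda_{s_k,n}(\Theta)\geq1-\delta\}.
\]
This event is determined by $X_1,\ldots,X_n$ and $U_1,\ldots,U_{k-1}$. Moreover, $k(n)=k$ if and only if $E_k$ occurs and some particle of generation $k$ is alive at time $n$. Hence,
\[
 \P(k(n)=k\mid\F_n)\geq(1-\delta)\P(E_k\mid\F_n).
\]
If $H$ is not accepted, then a living particle lies in $H^c$. If $H$ is rejected, then, in addition, each of the other particles is either dead or alive in $H^c$. Since $p+\delta\leq\gamma$,
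\begin{align*}
 \P(\varphi_{n,H}\neq0\mid\F_n)&\leq\sum_k\P(E_k\mid\F_n)\,m_kp\leq\frac{\E[m_{k(n)}\mid\F_n]}{1-\delta}\,p=:K_np,\\
 \P(\varphi_{n,H}=1\mid\F_n)&\leq\sum_k\P(E_k\mid\F_n)\,m_kp\,\gamma^{m_k-1}\leq\frac{\delta}{1-\delta}\,p\leq p.
\end{align*}
Thus, the posterior loss is at most $\min\{1,(2+\alpha K_n)p\}$. Since $b_n(H)=\min\{p,\alpha\}$ and $\alpha^{-1}>2$, the variable $\rho_n:=\alpha^{-1}+\alpha K_n$ is a regret factor. By Jensen's inequality and Lemma~\ref{lem:generations},
\[
 \E\rho_n\leq\frac1\alpha+\frac{\alpha}{1-\delta}\left(m_0+1+\frac{(1+\delta)\log(2+8I_n/\delta^2)}{\log(1/\gamma)}\right).
\]
As $\delta\to0$, $\log(1/\gamma)\to\lambda$. A small enough $\delta$ gives the stated bound.

\textbf{(3)} First, there are almost surely infinitely many generations. Indeed, if generation $k$ never ends, the measure with density $\inf_{t\geq s_k}f_t$ has mass at least $1-\delta$ and is dominated by $\Pi_n$ for all $n\geq s_k$. Almost surely, $\Pi_n(Q_\ell^c)\to0$ for every $\ell$. The measure is then concentrated on $\{\theta\}$, which is impossible because $\pi$ has no atoms.

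Given $\theta$, the data and $U_1,\ldots,U_{k-1}$, the hypothesis $H$ is accepted at time $s_k$ with probability $\Pi_{s_k}(H)^{m_k}$. Almost surely on $\{\theta\in H\}$, $\Pi_{s_k}(H)\to1$. Since $m_k=O(\log k)$, these probabilities eventually exceed $1/k$. By L\'evy's conditional Borel--Cantelli lemma, $H$ is accepted infinitely often. On $\{\theta\notin H\}$, apply the same argument to $H^c$.
\end{proof}

\end{document}
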